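# The Path Depth Tests: The Limits of Point-Wise Control of the Family-Wise Error Rate in Time and in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based tests gain sensitivity as an effect grows, but they do not say which of its points are active. The cluster depth tests of Frossard and Renaud address this for signals in time, and leave open the extension to spatial data. We determine what such an extension can achieve. Consider $m$ Gaussian statistics on a $d$-dimensional grid, and require control of the family-wise error rate (FWER) over all null points that are joined to distance $r$ by null points. The smallest amplitude at which the interior of an effect can be discovered is of order $\sqrt{\log m/r}$ for $d=1$, and of order $1+\sqrt{\log m/r}$ for every $d\ge2$. One simple procedure, the path depth tests, attains both rates. In space there is therefore a floor on the signal-to-noise ratio, however large the effect is. The floor persists for a single test at a known location, even if effects are known to have no holes. Smoothness of the effect does not remove it for $d\ge3$. In the plane, smoothness lowers it only to $(\log r)^{-1/4}$, and this rate is sharp.

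## 1 Introduction

The cluster mass test (Bullmore et al., 1999; Maris and Oostenveld, 2007) is a standard tool for fMRI and M/EEG data. It pools adjacent statistics, so it can detect an effect that is weak at every point. A significant cluster, however, gives no guarantee about any particular voxel or time point (Sassenhagen and Draschkow, 2019). Researchers would like to have both the sensitivity of pooling and a point-wise conclusion.

### 1.1 Error Rates and Existing Procedures

A procedure controls the FWER strongly if, whatever the true effects, it rejects a true hypothesis with probability at most $\alpha$. The max-$T$ procedure and its step-down versions have this property (Westfall and Young, 1993; Troendle, 1995). With $m$ independent standardized statistics, most of them null, they need an amplitude of order $\sqrt{\log m}$. Optimal procedures under strong control have been studied for exchangeable hypotheses (Rosset et al., 2022) and for small blocks (Dubey and Huo, 2026). By contrast, detecting an effect that fills a cube of radius $r$ only needs an amplitude of order $\sqrt{\log m/r^d}$ (see Arias-Castro et al., 2011). Bounds on the proportion of active voxels (Rosenblatt et al., 2018; Goeman et al., 2023) make cluster-level conclusions more informative, but a proportion does not identify the active voxels.

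Frossard and Renaud (2021) proposed a compromise for signals in time. Their cluster depth tests examine each point from the head and from the tail of its cluster. They give up protection of null points squeezed between two nearby effects, and aim to protect all the others. The authors leave open a spatial version, where a point can be reached from the border along many paths.

In this article, we formulate this compromise in any dimension and find its optimal sensitivity. In time, point-wise discovery is possible at the amplitude needed for detection, up to a constant. In space, every procedure needs an amplitude bounded away from zero.

The closest mathematical work concerns the detection of a path of elevated means on a known background (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). In the plane, the threshold for that problem tends to zero, which suggests that there should be no floor for $d=2$. Our main result is that there is one. For $d\ge3$, the floor follows quickly from the unpredictable paths of Benjamini et al. (1998), used as in Arias-Castro et al. (2008).

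Sections 2 and 3 give the model and the error rate. Section 4 presents the procedure and the theorems, which are proved in the appendices.

## 2 Massively Univariate Tests on a Grid

Let $\Lambda=\{1,\dots,M\}^d$ and $m=M^d$. Paths move between nearest neighbours. Distances on the grid are in the maximum norm, and $B(s,r)$ is the cube of radius $r$ centred at $s$. We observe

$$X_v=\beta_v+Z_v,\qquad v\in\Lambda,\tag{1}$$

with independent standard normal $Z_v$, and we test $H_{0:v}:\beta_v=0$. The point $v$ is *null* if $\beta_v=0$.

Procedures may be randomized. We fix $\alpha\in(0,1/2)$. The letters $c,C$ denote positive constants that depend at most on $d$ and $\alpha$, and $\asymp$ means equality up to such constants. Power is stated for positive effects. Both signs are covered by applying a procedure to $X$ and to $-X$ at level $\alpha/2$.

## 3 False Discoveries at the Border of an Effect

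When a temporal cluster contains one block of true effect, each of its null points is linked to the head or to the tail by null points. The reasoning of Frossard and Renaud rests on this link. We keep the link, but define it from the true effects alone.

**Definition 1.** A point $s$ is *$r$-exposed* if a path of null points, starting at $s$, reaches distance $r$ from $s$. A procedure *controls the FWER at resolution $r$* if, for every $\beta\in\mathbb R^\Lambda$, the probability that it rejects some $r$-exposed point is at most $\alpha$.

Resolution $0$ is strong control. If every connected null region has diameter at least $2r$, control at resolution $r$ bounds the ordinary FWER. In time, this asks that effects be well separated. In space, it asks that they have no small holes.

**Definition 2.** A point $s$ is *$\mu$-deep* if $B(s,r)\subset\Lambda$ and $\beta\ge\mu$ on $B(s,r)$. The *critical amplitude* $\mu^*(m,r)$ is the infimum of the $\mu>0$ for which some procedure has both of the following properties:

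- it controls the FWER at resolution $r$;
- for every $\beta$, it rejects all $\mu$-deep points with probability at least $1-\alpha$.

## 4 Point-Wise Significance in Any Dimension: the Path Depth Tests

### 4.1 The Path Depth Tests Algorithm

We reject a point when every route leading away from it carries evidence of an effect. Let $F_v$ be the univariate statistic at $v$, and let $\mathcal P_s$ be the set of self-avoiding paths of $r$ steps that start at $s$.

> **Algorithm 1: Path depth tests.**
>
> 1. For each $s$, compute the path depth $D_s=\min_{\gamma\in\mathcal P_s}\sum_{v\in\gamma}F_v$.
> 2. In model (1), take $F_v=X_v$ and reject $s$ if $D_s>\sqrt{2(r+1)\log(m/\alpha)}$.

For $d=1$ there are two paths, one toward the head and one toward the tail. In general there are at most $2(2d-1)^r$. For $d\ge2$, running the algorithm with $\min(r,\lceil\log m\rceil)$ in place of $r$ preserves its validity and its rate, and takes time polynomial in $m$.

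### 4.2 A Permutation Version

Suppose that $F_v$ is computed from the data $Y_v$ at point $v$. Let $g_1$ be the identity, and draw $g_2,\dots,g_{n_P}$ independently and uniformly from a finite group of permutations or sign changes. Let $T_i$ be the largest sum of the statistics along any self-avoiding path of $r$ steps, after $g_i$ has been applied to the data. Set $p_s=\#\{i:T_i\ge D_s\}/n_P$.

**Proposition 1.** *If the joint distribution of the data at the null points is invariant under the group, then rejecting when $p_s\le\alpha$ controls the FWER at resolution $r$.*

The proof, in Appendix A, is the usual max-$T$ argument. It is valid in finite samples and needs no stationarity.

### 4.3 Optimality and Limitations

**Theorem 1.** *In model (1), for $m\ge C$ and $1\le r\le\sqrt M$,*

$$\mu^*(m,r)\asymp\begin{cases}\sqrt{\log m/r}&\text{if } d=1,\\[2pt] 1+\sqrt{\log m/r}&\text{if } d\ge2.\end{cases}$$

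*Algorithm 1 has both properties of Definition 2 as soon as*

$$\mu>\sqrt{2\log(2d-1)}+2\sqrt{2\log(2m/\alpha)/(r+1)}.\tag{2}$$

The constant term for $d\ge2$ is not caused by multiplicity, by an unknown location, or by our choice of error rate. It remains when one point is tested and validity is required only for effects without holes.

**Theorem 2.** *Let $d\ge2$ and $\varepsilon>0$. There is $\mu_0(\varepsilon)>0$ such that the following holds for all $0<\mu\le\mu_0$, all $r\ge1$, and all $s$ with $B(s,r+1)\subset\Lambda$.*

*Suppose that a test rejects with probability at most $\alpha$ for every $\beta\ge0$ that vanishes at $s$, vanishes outside $B(s,r)$, and has a connected set of null points. Then it rejects with probability at most $\alpha+\varepsilon$ for some $\beta$ with*

$$\mu\le\beta\le2\mu\ \text{ on }B(s,r),\qquad \beta=0\ \text{ elsewhere}.$$

*For $d\ge3$, this $\beta$ can be taken constant on $B(s,r)$.*

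Theorems 1 and 2 are proved in Appendices A and B.

In the plane, no single alternative can be hard for all tests. Indeed, fix a profile $\beta\ge\mu$ and consider

$$\sum_{v\in B(s,r)}\frac{(X_v-\beta_v)^2-1}{1+|v-s|}.$$

Under $\beta$, this statistic has mean zero and variance $O(\log r)$. If $s$ is exposed, its mean is at least $c\mu^2\log r$, and its variance increases by at most four times its mean. It therefore separates the two cases when $\mu^4\log r$ is large.

The proof uses a random profile instead, and hides a null path in it. The trace left by the path is cancelled, to first order, by a slight change in the distribution of the surrounding effect. This essentially squares the size of the trace. Paths hidden in this way become the edges of a coarser grid, where the operation is repeated.

Matching moments is a classical device for lower bounds (Lepski et al., 1999). Benjamini et al. (2012) showed that percolation is compatible with $k$-wise independence for any fixed $k$. Here all degrees must be controlled together, and we do so with a quadratic iteration in the style of Nash and Moser.

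Theorems 1 and 2 extend to Gaussian noise whose covariance has its eigenvalues in $[\tau^{-1},\tau]$, with constants depending on $\tau$. For the upper bound, multiply the threshold and the right side of (2) by $\sqrt\tau$. For the lower bounds, write the noise as white noise of variance $1/\tau$ plus an independent term, which cannot increase a total variation distance.

### 4.4 Extension to Smooth Effects

Physiological effects often vary slowly. Define $\mu^*_{\rm sm}$ like $\mu^*$, but require the rejection only of those $\mu$-deep points $s$ such that $|\beta_v-\beta_w|\le r^{-1/2}$ for all neighbours $v,w\in B(s,r)$. Error control is still required for every $\beta$.

For $d=1$ and $d\ge3$, our lower bounds use constant profiles, so $\mu^*_{\rm sm}\asymp\mu^*$. Only the plane is different.

**Theorem 3.** *For $d=2$, $m\ge C$ and $(\log m)^2\le r\le\sqrt M$,*

$$\mu^*_{\rm sm}(m,r)\asymp(\log r)^{-1/4}.$$

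The proof is in Appendix C. The upper bound adapts the multiscale quadratic statistics of Chatterjee and Zeitouni (2018), which build on Lacoin (2010). The lower bound uses a random curve of von Koch type, with extra effect placed beside it to cancel its mean.

## 5 Conclusion

In time, the duration of an effect can compensate for an arbitrarily small amplitude, even when the conclusions are point-wise. In space, extent lowers the required amplitude from order $\sqrt{\log m}$ to a constant, and for general profiles no further. The path depth tests attain both rates. Doing better in space requires stronger assumptions than the absence of holes, or fewer protected points. Measuring depth along time only, as Frossard and Renaud do for multi-channel data, is an example of the second option.

Our results give orders of magnitude. By (2), the floor is at most $1.49$ for images and $1.80$ for volumes, but the lower bounds that we prove are numerically small. The exact floor and the power of the permutation version on real recordings remain to be determined. The procedure behind Theorem 3 only serves to establish the rate.

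## Appendix A. Proofs of Proposition 1 and Theorem 1

In the appendices, a prime on a random object denotes an independent copy. The total variation distance is at most $\frac12\sqrt{\chi^2}$. In particular, for a random shift $h$ independent of the noise and any event $E$ (Ingster and Suslina, 2003),

$$\big|\mathbb P_\beta(E)-\mathbb E\,\mathbb P_{\beta+h}(E)\big|\le\tfrac12\big(\mathbb E\,e^{\langle h,h'\rangle}-1\big)^{1/2}.\tag{3}$$

### A.1 Proof of Proposition 1

Assume that some point is exposed. Define $T_i^0$ like $T_i$, using only paths of null points, so that $T_i\ge T_i^0$. An exposed point $s$ has a null path in $\mathcal P_s$, hence $D_s\le T_1^0$. All exposed points therefore satisfy $p_s\ge\#\{i:T_i^0\ge T_1^0\}/n_P$. The right side is a permutation $p$-value computed from data with an invariant distribution. It is at most $\alpha$ with probability at most $\alpha$ (Hemerik and Goeman, 2018). ∎

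### A.2 Proof of Theorem 1

*Upper bound.* Fix one null path in $\mathcal P_s$ for each exposed $s$. Its sum exceeds the threshold with probability at most $\alpha/m$, which proves error control. By a union bound, with probability at least $1-\alpha$ the noise along every path sums to at least

$$-\sqrt{2(r+1)\log\{2m(2d-1)^r/\alpha\}}.$$

On this event, (2) implies that all $\mu$-deep points are rejected.

*Lower bound.* Take $\beta\equiv\mu$, and choose $J\ge c\sqrt m$ disjoint cubes of radius $r$. Pick one uniformly. Let $h=-\mu$ on a straight path of $r$ steps from its centre, and $h=0$ elsewhere. Then

$$\mathbb Ee^{\langle h,h'\rangle}-1=(e^{\mu^2(r+1)}-1)/J.$$

A procedure as in Definition 2 rejects all $J$ centres with probability at least $1-\alpha$ under $\beta$, and at most $\alpha$ under each $\beta+h$. By (3), $\mu^2(r+1)\ge c\log m$.

For $d\ge2$, the point $s$ is $r$-exposed in all the null configurations of Theorem 2. That theorem, with $\varepsilon=(1-2\alpha)/2$, gives $\mu^*\ge\mu_0$. ∎

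## Appendix B. Proof of Theorem 2

We place $s$ at the origin.

### B.1 Dimension Three and Higher

Benjamini et al. (1998, Lemma 3.1 and the proof of Theorem 1.3) construct an infinite random oriented path $\gamma$ from the origin of $\mathbb Z^3$ such that the number $|\gamma\cap\gamma'|$ of common vertices has an exponential tail. Take $\beta=\mu1_{B(s,r)}$ and $h=-\mu1_{\gamma\cap B(s,r)}$. Each $\beta+h$ is a null configuration of the theorem. Moreover, $\mathbb Ee^{\langle h,h'\rangle}\le\mathbb Ee^{\mu^2|\gamma\cap\gamma'|}$, which does not depend on $r$ and tends to $1$ as $\mu\to0$. We conclude by (3).

From now on, $d=2$.

### B.2 A Norm That Controls the Data

Let $b=2^{1/4}$ and let $G$ be the uniform law on $[1,b]$. We also write $G$ for its products. Its orthonormal polynomials $p_j$ are rescaled Legendre polynomials, so

$$|p_j|\le\sqrt{2j+1}\le3^{j/2}\ \text{ on }[1,b],\qquad |p_j|\le C^j\ \text{ on }[0,b].$$

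For a multi-index $a$, let $p_a(x)=\prod_ip_{a_i}(x_i)$ and $|a|=\sum_ia_i$. For signed measures on $[0,b]^I$, with $I$ finite, put

$$\hat P(a)=\int p_a\,dP,\qquad\langle P,Q\rangle_t=\sum_at^{|a|}\hat P(a)\hat Q(a).$$

We only use $t>0$ small enough for these sums to converge. The inner product is multiplicative over product measures. For a probability measure $P$, let

$$\Delta_t(P)=\|P-G\|_t^2=\|P\|_t^2-1.$$

Give each point $v$ four coordinates $x_{v,e}$, one for each edge $e$ at $v$, and set

$$\beta_v=\mu\prod_{e\ni v}x_{v,e}.\tag{4}$$

Under $G$, we have $\mu\le\beta_v\le2\mu$. If one of its coordinates vanishes, $v$ is null.

**Lemma 1.** *For each small $t>0$ there is $\mu(t)>0$ with the following property. For $\mu\le\mu(t)$, any finite set of points, and any law $P$ of their coordinates, the $\chi^2$ divergence of the law of $X$ under $P$ from its law under $G$ is at most $\Delta_t(P)$.*

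*Proof.* Consider one point and take $\mu\le1/4$. Let $\phi$ be the standard normal density, and $f$ the density of $X_v$ under $G$. Jensen's inequality gives $f(y)\ge c\,\phi(y)e^{-|y|}$. Hence $u\mapsto\phi(\cdot-u)/f$ is an entire function with values in $L^2(f)$, of norm at most $C$ on the complex unit disc. Its Taylor coefficients thus have norm at most $C$.

Let $k(x,\cdot)=\phi(\cdot-\mu x_1x_2x_3x_4)/f$ and $k_a=\int p_a(x)k(x,\cdot)\,dG(x)$. The polynomial $(x_1x_2x_3x_4)^n$ is orthogonal to $p_a$ unless $n\ge\max_ia_i\ge|a|/4$. Therefore $\|k_a\|\le C(2\mu)^{|a|/4}$. For small $\mu$, the double series in $n$ and $a$ converges absolutely, and we obtain

$$k(x,\cdot)=\sum_ap_a(x)k_a\ \text{ on }[0,b]^4,\qquad\sum_{a\ne0}t^{-|a|}\|k_a\|^2\le1.$$

Also $k_0=1$, and $k_a$ is orthogonal to $1$ for $a\neq0$. By Cauchy–Schwarz, $(c_a)\mapsto\sum c_ak_a$ is a contraction from $\ell^2$ with weights $t^{|a|}$ into $L^2(f)$.

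Its tensor power over the points is also a contraction, and it maps $\hat P$ to the likelihood ratio. The second moment of that ratio is thus at most $\|P\|_t^2$. ∎

It remains to find one $t>0$ and, for every $r$, a law $P$ with small $\Delta_t(P)$ under which the origin is exposed.

### B.3 Random Staircases

We use the random drift construction of Häggström and Mossel (1998). Fix $n\ge2$ and let $J=\lceil\log_2n\rceil$. Give each dyadic interval of integers, of length $1,2,\dots,2^J$, an independent uniform variable on $[0,1/(10J+10)]$. Let $V_j\le1/10$ be the sum of the variables of the intervals that contain $j$. For an independent integer $y_0$, put

$$y_j=y_0+\lfloor V_1+\dots+V_j\rfloor.$$

The *staircase* $\gamma$ joins the points $(j,y_j)$, $0\le j\le n$, by moving right and then, if necessary, up. We regard it as a set of edges.

**Lemma 2.** *For $\kappa=c/\log^2n$ and any law of $y_0$, we have $\mathbb Ee^{2\kappa|\gamma\cap\gamma'|}\le2$.*

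*Proof.* Let $\mathcal F_j$ be generated by $\gamma'$, $y_0$ and the variables of the intervals that meet $[1,j]$. The range $(j,j+k]$ contains a dyadic interval of length at least $k/4$, whose variable is independent of $\mathcal F_j$. Hence

$$\mathbb P(y_{j+k}=y'_{j+k}\mid\mathcal F_j)\le C\log n/k.$$

Let $H=\#\{j:y_j=y'_j\}$. Successive conditioning gives $\mathbb E\binom Hk\le(C\log^2n)^k$, so $\mathbb E(1+u)^H\le2$ for $0\le u\le c/\log^2n$. Finally, $|\gamma\cap\gamma'|\le2H$. ∎

### B.4 Cancelling the Trace of a Path

**Lemma 3.** *Consider finitely many disjoint blocks $e$, each of at most $N$ coordinates, with laws $P_e$ such that $\Delta_t(P_e)\le\lambda$. Let $\gamma$ be a random set of blocks, and $\pi_e=\mathbb P(e\in\gamma)$. Suppose that $\bar t<t$, an integer $q\ge1$ and a number $\kappa$ satisfy*

$$(\bar t/t)^q\le\lambda\le\kappa\le1,\qquad\mathbb Ee^{2\kappa|\gamma\cap\gamma'|}\le2,\qquad\pi_e\le\tfrac12\{3(N+1)/t\}^{-q/2}.$$

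*Then there are laws $Q_e$, with all coordinates in $[1,b]$, that have the following property. Draw $\gamma$, and then draw the blocks independently, from $P_e$ if $e\in\gamma$ and from $Q_e$ otherwise. The resulting law $P$ satisfies*

$$\Delta_{\bar t}(P)\le8\lambda^2/\kappa^2.$$

*Proof.* Let $g_e=\sum_{0<|a|\le q}\hat P_e(a)p_a$. The sum has at most $(N+1)^q$ terms, so Cauchy–Schwarz gives $|g_e|\le\{3(N+1)/t\}^{q/2}$ on the support of $G$. Since $\int g_e\,dG=0$,

$$Q_e=\Big(1-\frac{\pi_e}{1-\pi_e}\,g_e\Big)G$$

is a probability measure.

Write $P_e-G=v_e+w_e$ with $v_e=g_eG$. The coefficients of $v_e$ have degree at most $q$, and those of $w_e$ have degree above $q$. The two measures are therefore orthogonal, and

$$\|v_e\|_{\bar t}^2\le\lambda,\qquad\|w_e\|^2_{\bar t}\le(\bar t/t)^q\lambda\le\lambda^2.$$

Put $\eta_e=1\{e\in\gamma\}$ and $\zeta_e=(\eta_e-\pi_e)/(1-\pi_e)$. Given $\gamma$, block $e$ has law $G+\eta_ew_e+\zeta_ev_e$. By multiplicativity,

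$$
\begin{aligned}
1+\Delta_{\bar t}(P)&=\mathbb E\prod_e\big(1+\|w_e\|_{\bar t}^2\,\eta_e\eta'_e+\|v_e\|_{\bar t}^2\,\zeta_e\zeta'_e\big)\\
&=\sum_{A\cap B=\emptyset}\ \prod_{e\in A}\|w_e\|_{\bar t}^2\prod_{e\in B}\|v_e\|_{\bar t}^2\ \Big(\mathbb E\prod_{e\in A}\eta_e\prod_{e\in B}\zeta_e\Big)^2.
\end{aligned}
$$

The terms with $A=\emptyset$ and $|B|=1$ vanish, because $\mathbb E\zeta_e=0$. In every other nonconstant term, the product of the squared norms is at most $(\lambda/\kappa)^2\kappa^{|A|+|B|}$. All terms are nonnegative, so

$$\Delta_{\bar t}(P)\le(\lambda/\kappa)^2\,\mathbb E\prod_e(1+\kappa\eta_e\eta_e'+\kappa\zeta_e\zeta'_e).$$

We have $-1\le\zeta_e\zeta'_e\le\eta_e\eta'_e+4\pi_e^2$ and $\sum_e\pi_e^2=\mathbb E|\gamma\cap\gamma'|$. The last expectation is thus at most

$$e^{4\kappa\mathbb E|\gamma\cap\gamma'|}\ \mathbb Ee^{2\kappa|\gamma\cap\gamma'|}\le4\cdot2,$$

by Jensen's inequality. ∎

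### B.5 The Iteration

For a large number $A$, set

$$t=ce^{-A},\qquad t_i=(1+2^{-i})t,\qquad\lambda_i=e^{-A(3/2)^i},\qquad q_i=\lceil4A3^i\rceil.$$

Since $t_{i+1}/t_i\le1-2^{-i-2}$, we have $(t_{i+1}/t_i)^{q_i}\le\lambda_i$. The constants below do not depend on $A$ or $i$.

Each level $i\ge0$ has its own copy of $\mathbb Z^2$. We give its edges $e$ disjoint blocks of at most $N_i$ coordinates, and laws $P^i_e$ such that

$$\Delta_{t_i}(P_e^i)\le\lambda_i.\tag{5}$$

Level $0$ is the original grid. The block of $e=\{v,w\}$ is $(x_{v,e},x_{w,e})$, and $P_e^0$ sets both coordinates to zero. Thus $N_0=2$ and $\Delta_{t_0}(P^0_e)\le Ct\le\lambda_0$.

Suppose that level $i$ has been built. Let $\ell_i$ be a large even integer, chosen below. A vertex $z$ of level $i+1$ corresponds to the square $S_z=\ell_iz+[-\ell_i/2,\ell_i/2]^2$ of level $i$. We represent an edge $\{z,\tilde z\}$ of level $i+1$ by three paths of level $i$. One crosses $S_z\cup S_{\tilde z}$ lengthwise, and the other two cross $S_z$ and $S_{\tilde z}$ in the perpendicular direction.

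*Keeping the blocks disjoint.* Let $K=97$. For $0\le a<K$, consider the grid with vertex set $(a,a)+K\mathbb Z^2$. Each of its edges, which we call a *link*, is a run of $K$ edges of level $i$. Distinct links share no edge, even if they belong to different grids.

We reserve grid $0$ for later use. We assign one of the other $96=3\cdot2\cdot16$ grids to each path, according to its rank among the three paths, the direction of its edge, and the lower left endpoint of that edge modulo $4$.

Each path is an independent staircase in its grid, with the axes exchanged for a vertical crossing. It starts and ends within distance $K$ outside the rectangle to be crossed. Its starting height is uniform among the rows of the grid in the second quarter of the rectangle. Its slope is at most $1/10$, so it does cross the rectangle, and it uses any given link with probability at most $C/\ell_i$. Two paths assigned to the same grid are too far apart to use a common link.

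The block of the new edge consists of all coordinates of all links that its three paths can use. These blocks are disjoint, and we can take $N_{i+1}=C\ell_i^2N_i$.

*The new laws.* Give each link the product of the laws of its edges. It has at most $KN_i$ coordinates, and $\Delta_{t_i}\le2K\lambda_i$. Choose

$$\ell_i\asymp\{3(KN_i+1)/t\}^{q_i/2},$$

with a constant large enough for the condition on $\pi_e$ in Lemma 3. Apply that lemma to each of the three paths, passing from $t_i$ to $t_{i+1}$, with $\lambda=2K\lambda_i$ and with $\kappa_i=c/\log^2\ell_i$ from Lemma 2. Let $P_e^{i+1}$ be the product of the three resulting laws.

*The parameters.* Put $n_i=\log(N_i/t)$. Then $n_0\le2A$, and both $\log\ell_i$ and $n_{i+1}$ are at most $Cq_in_i$. Hence $\log\ell_i\le(CA)^{i+2}3^{i^2}$. The logarithm of this bound is quadratic in $i$, whereas $\log(1/\lambda_i)=A(3/2)^i$. Consequently,

$$\sup_{i\ge0}\ \lambda_i^{1/2}\log^4\ell_i\longrightarrow0\qquad\text{as }A\to\infty.\tag{6}$$

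For large $A$, this gives $2K\lambda_i\le\kappa_i$, so Lemma 3 applies at every level. It also gives

$$\Delta_{t_{i+1}}(P_e^{i+1})\le C\lambda_i^2\log^4\ell_i\le\lambda_i^{3/2}=\lambda_{i+1}.$$

This proves (5) for all $i$.

### B.6 Connecting the Origin

At level $i$, draw two independent staircases from the origin in grid $0$, one to the right and one reflected to the left, so that together they cross $S_0$. We call this path the *anchor* of level $i$. Draw the blocks of its edges from the laws $P_e^i$, and the blocks of the other links that it could have used from $G$. By Lemma 2, Jensen's inequality and (6), the resulting law satisfies

$$\Delta_t\le\mathbb E(1+2K\lambda_i)^{|\gamma\cap\gamma'|}-1\le2^{2K\lambda_i/\kappa_i}-1\le\lambda_i^{1/2}.$$

Choose $I$ with $\ell_I>2r$. Anchors of different levels involve disjoint coordinates, because grid $0$ was reserved. Let $P$ be the product of their laws for $0\le i\le I$, with $G$ on all other coordinates. Then

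$$\Delta_t(P)\le\prod_{i\ge0}(1+\lambda_i^{1/2})-1\le\varepsilon^2,$$

provided that $A$ is large in terms of $\varepsilon$ alone. In particular, $t$ does not depend on $r$.

Call an edge of level $i$ *used* if its block is drawn from $P_e^i$ in this sampling scheme. The used edges of level $I$ form its anchor. Those of a level $i<I$ form its anchor, together with the three paths of each used edge of level $i+1$.

A horizontal and a vertical crossing of the same square share a vertex. By downward induction, the used edges of each level therefore form a connected graph that contains the origin and reaches beyond distance $r$. The coordinates that vanish are exactly those of the used edges of level $0$.

Define $\beta$ by (4) on $B(s,r)$, and by zero elsewhere. Under $P$, it is almost surely a null configuration of Theorem 2, so the test rejects with probability at most $\alpha$. For $\mu\le\mu_0:=\mu(t)$, Lemma 1 shows that it rejects with probability at most $\alpha+\varepsilon$ under $G$. Some $\beta$ drawn from $G$ thus has the required property. ∎

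## Appendix C. Proof of Theorem 3

Here $r$ is large, because $r\ge(\log m)^2$. Sections C.1–C.3 prove the lower bound, and Sections C.4–C.5 the upper bound. We identify the plane with $\mathbb C$, and $|\cdot|$ denotes Euclidean length.

### C.1 A Random Curve

The lower bound needs an analogue of Lemma 2 with $\log n$ in place of $\log^2n$. Let $T=\lceil\log_2r\rceil+2$ and $\theta=T^{-1/2}$.

To refine a segment $\sigma$, choose coordinates in which $\sigma=[0,|\sigma|]$. For $k\in\mathbb Z$, let $a_k=2^{-|k|-1}|\sigma|$. Put $b_k=a_k$ for $k\le0$ and $b_k=|\sigma|-a_k$ for $k\ge0$, and set

$$z_k=b_k+a_k\big(U_k+\mathrm i\,\epsilon(-1)^k\theta V_k\big).$$

The $U_k$ are uniform on $[-0.1,0.1]$, the $V_k$ are uniform on $[1,2]$, and $\epsilon$ is a fair sign. All are independent. The *children* of $\sigma$ are the segments $\sigma_k=[z_k,z_{k+1}]$.

Let $R(\sigma)$ be the rhombus $\{x+\mathrm iy:|y|\le3\theta\min(x,|\sigma|-x)\}$. Let $\mathcal K_\sigma$ be the convex cone of vectors within angle $12\theta$ of the direction of $\sigma$, and let $\rho_\sigma(x)$ be the distance from $x$ to the nearer endpoint. For small $\theta$, the following facts hold.

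1. We have $|\sigma_k|\asymp a_k$ and $|\sigma_k|\le|\sigma|/2$. The angle of $\sigma_k$ with $\sigma$ is $\epsilon\varphi_k$, where $2\theta\le|\varphi_k|\le9\theta$. Neither $\varphi_k$ nor $|\sigma_k|$ depends on $\epsilon$. In particular, $\sum_k|\sigma_k|\le(1+C\theta^2)|\sigma|$.
2. We have $R(\sigma_k)\subset R(\sigma)$, and $\rho_\sigma\asymp a_k$ on $R(\sigma_k)$. By convexity and symmetry, it suffices to check the corners for $k<0$. The endpoints clearly lie in $R(\sigma)$. The other two corners have real part in $[1.3a_k,1.7a_k]$ and imaginary part at most $3.45\,\theta a_k$ in absolute value.
3. For $x\in R(\sigma_k)$, both $x-z_k$ and $z_{k+1}-x$ belong to $\mathcal K_\sigma$. Hence $y-x\in\mathcal K_\sigma$ whenever $y\in R(\sigma_l)$ and $l>k$.

Starting from $|\sigma|\le2^T$, refine independently until the segments have length at most $1$, and call these segments *final*. This takes at most $T$ generations. Each generation has total length at most $C|\sigma|$, and so does the resulting curve.

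Any arc of this curve has length at most $C$ times the distance between its ends. If one end is an endpoint of $\sigma$, this follows by summing the geometric sequence $a_k$. In general, descend until the two ends $x,y$ lie in one final segment, or come from different children $k<l$. In the second case, the arc has length at most

$$C\Big(|x-z_{k+1}|+\sum_{k<j<l}|\sigma_j|+|z_l-y|\Big)\le C|x-y|,$$

by fact 3. Consequently, the curve has length at most $Cu$ inside any disc of radius $u$.

### C.2 An Exponential Moment

Let $\nu$ be a measure that is bounded by Lebesgue measure and gives mass at most $Cu$ to every disc of radius $u$. Define

$$L(\sigma)=\sum_{\tau\text{ final}}|\tau|\,\frac{\nu(R(\tau))}{\operatorname{area}R(\tau)},\qquad f(\sigma)=\mathbb Ee^{\lambda L(\sigma)}-1.$$

With $\delta=1/8$, define also

$$W_\sigma(x)=\frac{1\{x\in R(\sigma)\}}{\theta\rho_\sigma(x)}\Big(\frac{|\sigma|}{\rho_\sigma(x)}\Big)^\delta,\qquad w(\sigma)=\int W_\sigma\,d\nu.$$

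**Lemma 4.** *There are constants $c_0,C_0$ such that $f(\sigma)\le C_0\lambda w(\sigma)$ whenever $0\le\lambda\le c_0/T$ and $|\sigma|\le2^T$.*

*Proof.* For final $\sigma$, we have $f(\sigma)\le2\lambda L(\sigma)\le2\lambda w(\sigma)$. We argue by induction on $\lceil\log_2|\sigma|\rceil$. The constants $C$ below do not depend on $C_0$, and $c_0$ is chosen last.

We have $1+f(\sigma)=\mathbb E\prod_k(1+f(\sigma_k))$. Grouping the terms of the product by their first and last indices gives $f(\sigma)=\sum_k\mathbb Ef(\sigma_k)+N(\sigma)$, where

$$N(\sigma)=\sum_{k<l}\mathbb E\Big[f(\sigma_k)f(\sigma_l)\prod_{k<j<l}(1+f(\sigma_j))\Big].$$

Iterating over the strict descendants $\tau$ of $\sigma$,

$$f(\sigma)=N(\sigma)+\mathbb E\sum_{\tau\text{ final}}f(\tau)+\mathbb E\sum_{\tau\text{ not final}}N(\tau).\tag{7}$$

*Step 1: a kernel for $N$.* Condition on $\epsilon$. The $z_k$ are then independent, with densities at most $C/(\theta a_k^2)$. Let

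$$\omega_a(u)=1\{u\in\mathcal K_\sigma,\ |u|\le Ca\}\,\frac{(a/|u|)^\delta}{\theta|u|}.$$

By fact 3, $W_{\sigma_k}(x)\le C\omega_{a_k}(x-z_k)+C\omega_{a_k}(z_{k+1}-x)$. Since $\frac32(1+\delta)<2$, integration gives

$$\|W_{\sigma_k}(x)\|_{3/2}\le C/(\theta a_k),\tag{8}$$

where the norm is taken over the random vertices. We also have

$$\int\omega_a(u)\,\omega_a(v\pm u)\,du\le C\theta^{-1}(a/|v|)^{2\delta}.\tag{9}$$

To see this, where one argument is shorter than $|v|/2$, bound the other factor by its maximum. Use Cauchy–Schwarz on the remaining region.

For an endpoint $z$ of $\sigma_j$, let $Y_n$ be the mass of the disc of centre $z$ and radius $C2^{-n}a_j$, divided by its radius. Then $Y_n\le C$, and Fubini's theorem gives $\mathbb EY_n\le C2^{-n}/\theta$. Moreover, $w(\sigma_j)$ is at most the sum over both endpoints of $C\theta^{-1}\sum_{n\ge0}2^{n\delta}Y_n$. Since $\delta<1/6$, we get $\|w(\sigma_j)\|_6\le C\theta^{-7/6}$.

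For small $c_0$, the induction hypothesis thus gives $\|1+f(\sigma_j)\|_6\le2^{\delta/4}$. Factors whose indices have the same parity are independent, so Cauchy–Schwarz yields

$$\Big\|\prod_{k<j<l}(1+f(\sigma_j))\Big\|_3\le2^{\delta(|k|+|l|)/4}.\tag{10}$$

Now apply the induction hypothesis to $f(\sigma_k)$ and $f(\sigma_l)$. For $l\ge k+2$, the variables $W_{\sigma_k}(x)$ and $W_{\sigma_l}(y)$ are independent, and we use Hölder's inequality with (8) and (10). For $l=k+1$, three of the four products of functions $\omega$ have independent factors, and the fourth is bounded by (9). By fact 2, only boundedly many pairs $(k,l)$ contribute for given $x,y$. Hence

$$N(\sigma)\le CC_0^2\lambda^2\iint J_\sigma\,d\nu\,d\nu,$$

where

$$J_\sigma(x,y)=\frac{1\{x,y\in R(\sigma),\ y-x\in\mathcal K_\sigma\}}{\theta^2\rho_-\rho_+}\Big(\frac{|\sigma|}{\rho_-}\Big)^{\delta/2}\Big(1+\frac{\rho_-}{|x-y|}\Big)^{2\delta}$$

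and $\rho_-\le\rho_+$ are the two numbers $\rho_\sigma(x),\rho_\sigma(y)$. The same bound holds for every descendant that is not final.

Integrate first over the point at distance $\rho_+$, using dyadic annuli. This produces a factor $C(1+\log(|\sigma|/\rho_-))\le C(|\sigma|/\rho_-)^{\delta/2}$. Therefore

$$N(\sigma)\le CC_0^2\lambda^2\theta^{-1}w(\sigma).\tag{11}$$

Next, write $D=|x-y|$. We have $J_\tau(x,y)\le CW_\tau(x)W_\tau(y)(|\tau|/D)^{2\delta}$. Bound each $W_\tau$ by two functions $\omega$, and apply (9) with $|v|=D$ or $|v|\ge|\tau|-D$. This gives

$$\int_{\mathbb C}J_{\tau+z}(x,y)\,dz\le\frac C\theta\,1\{y-x\in\mathcal K_\tau,\ D\le|\tau|\}\Big(\frac{|\tau|}D\Big)^{1/2}\Big(\frac{|\tau|}{|\tau|-D}\Big)^{1/4}.\tag{12}$$

*Step 2: averaging over positions.* Fix $k$ and $\epsilon$, and put $u=z_{k+1}-z_k$. The pair $(z_k,u)$ has density at most $C(\theta a_k^2)^{-1}q(u)$, where $q$ is uniform on the rectangle of possible values of $u$. Given $u$, changing $z_k$ translates $\sigma_k$ and all its descendants. Their rhombi lie in the fixed set $E_k=\{x\in R(\sigma):ca_k\le\rho_\sigma(x)\le Ca_k\}$, and

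$$\sum_k\frac{\nu(E_k)}{\theta a_k}\le Cw(\sigma).$$

In upper bounds, we may therefore restrict $\nu$ to $E_k$, draw $u$ from $q$, and integrate $z_k$ over the whole plane with weight $C/(\theta a_k^2)$.

For a final $\tau$, the bound $2\lambda L(\tau)$ integrates to $2\lambda|\tau|\nu(E_k)$. The final segments that come from $\sigma_k$ have total length at most $Ca_k$. Hence the second term of (7) is at most $C_1\lambda w(\sigma)$, where $C_1\ge1$ does not depend on $C_0$.

*Step 3: averaging over directions.* For the third term of (7), sum the kernels $J_\tau$ over all generations $0\le g<T$ below $\sigma_k$, ignoring the stopping rule. The direction of a segment $\tau$ of generation $g$ is $\arg u+\sum_{j\le g}\epsilon_j\varphi_j$, and the signs are independent of all lengths.

The Fejér kernel of order $n_0=\lfloor1/(24\theta)\rfloor$ is nonnegative, and it is at least $cn_0$ on $[-12\theta,12\theta]$. Conditionally on everything but the signs, we thus have

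$$\mathbb P(y-x\in\mathcal K_\tau)\le\frac C{n_0}\sum_{|n|<n_0}\prod_{j\le g}|\cos n\varphi_j|\le C\theta\sum_{n\in\mathbb Z,\,|n|<n_0}e^{-cgn^2\theta^2}\le\frac C{\sqrt{1+g}}.$$

Write $|\tau|=\varrho|u|$, where the relative length $\varrho$ is independent of $u$. Under $q$, the length $|u|\asymp a_k$ has density at most $C/a_k$. Averaging (12) over the signs and then over $u$ gives at most

$$\frac{C}{\theta\sqrt{1+g}}\Big(\frac{\varrho a_k}D\Big)^{1/2}1\{D\le C\varrho a_k\}.$$

The integral of this function against $\nu(dy)$ is at most $C\varrho a_k/(\theta\sqrt{1+g})$. In each generation, the $\varrho$ sum to at most $C$. The total contribution of the kernels below $\sigma_k$ is thus at most

$$\frac{C\nu(E_k)}{\theta a_k}\sum_{g<T}\frac1{\theta\sqrt{1+g}}\le CT\,\frac{\nu(E_k)}{\theta a_k}.$$

Together with (7) and (11), this gives $f(\sigma)\le(C_1+CC_0^2\lambda T)\,\lambda w(\sigma)$. Take $C_0=2C_1$, and then take $c_0$ small. ∎

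### C.3 The Lower Bound

Let $s$ be a central point of $\Lambda$, taken as the origin, and let $\beta\equiv\mu$. Draw independent points $y_j$, $0\le j\le T$, uniformly in $2^j([1,1.2]\times[0,0.2])$. Let the curve $\Gamma$ consist of $[0,y_0]$ and the refinements of the segments $\sigma^j=[y_j,y_{j+1}]$.

Fix an independent copy $\Gamma'$, and let $\nu$ be Lebesgue measure on the points within distance $10$ of it. The $j$th piece of $\Gamma'$ has length and distance to the origin of order $2^j$. By Section C.1, $\nu$ therefore satisfies the assumption of Section C.2.

Since $\int W_\sigma(x)\,dx\le C|\sigma|$, averaging over translations as in Step 2 gives $\mathbb Ew(\sigma^j)\le C$. Lemma 4, with Cauchy–Schwarz between even and odd $j$, gives

$$\mathbb E\exp\Big\{\lambda\sum_jL(\sigma^j)\Big\}\le e^{C\lambda T}\qquad\text{for }\lambda\le c/T.$$

Let $H$ be the number of squares $3z+[0,3]^2$, $z\in\mathbb Z^2$, that meet both curves. Near each such square, $\Gamma$ has an arc of unit length whose final segments contribute their full length to $L$. Hence $H\le C(1+\sum_jL(\sigma^j))$, and

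$$\mathbb Ee^{\lambda H}\le e^{C\lambda T}\qquad\text{for }0\le\lambda\le c/T.\tag{13}$$

As a function of $\Gamma$, choose a self-avoiding lattice path $z_0=0,z_1,\dots$ whose squares meet $\Gamma$, the last one lying outside $B(s,r)$. Call $3z_i+\{0,1,2\}^2$ cell $i$. Draw independent uniform $\xi_i\in\{0,1,2\}$. Join the successive points $3z_i+(\xi_i,\xi_i)$ by moving horizontally and then vertically. Let $\Pi$ be the union of this path and cell $0$.

For $v$ in cell $i\ge1$, the event $\{v\in\Pi\}$ depends only on $\xi_{i-1},\xi_i,\xi_{i+1}$. It fails if they all equal a residue modulo $3$ that differs from both coordinates of $v$. Thus $\pi_v=\mathbb P(v\in\Pi\mid\Gamma)\le26/27$. Put $h=-\mu$ on cell $0$, put

$$h_v=-\mu\,\frac{1\{v\in\Pi\}-\pi_v}{1-\pi_v}$$

on the other cells, and put $h=0$ elsewhere. Then $\beta+h$ vanishes on $\Pi\cap\Lambda$, so $s$ is exposed.

Condition on $\Gamma$, $\Gamma'$ and $h'$. The contribution of each cell $i\ge1$ to $\langle h,h'\rangle$ is centred and bounded by $C\mu^2$, and at most $H$ of these contributions are not identically zero. They are independent within each class of $i$ modulo $3$. Hölder's inequality, Hoeffding's lemma and (13) give

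$$\mathbb Ee^{\langle h,h'\rangle}\le\mathbb Ee^{9\mu^2+C\mu^4H}\le e^{9\mu^2+C\mu^4T}\qquad\text{if }\mu^4T\le c.$$

For small $c$, (3) shows that any valid procedure rejects $s$ with probability less than $1-\alpha$ under $\beta$. This proves the lower bound.

### C.4 Amplifying a Weak Path

In an $\ell\times\ell$ square, let $K(x,y)=1/|x-y|$ for $x\ne y$, and $K(x,x)=0$. Call a set $\gamma$ *dense* if $|\gamma|\le\ell$ and

$$\mathcal E(\gamma):=\sum_{x,y\in\gamma}K(x,y)\ge c_1\ell\log\ell.$$

The small constant $c_1$ is fixed in Section C.5.

**Lemma 5.** *Let $\ell\ge32$, $1/\ell\le\varepsilon\le1$ and $A=\varepsilon^2\sqrt{\log\ell}$. There is a function $g$ of the $\ell^2$ signs, with values in $[0,1]$, that has the following property. If the signs are independent, with means that are all nonnegative and are at least $\varepsilon$ on some dense set, then*

$$\mathbb Eg-\mathbb E_0g\ge\max\Big\{c\min(A,1)-\frac C{\sqrt{\log\ell}},\ 1-\frac CA\Big\},$$

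*where $\mathbb E_0$ refers to fair signs. Moreover, $g$ is nondecreasing.*

*Proof.* Suppose first that the means are exactly $a=\varepsilon1_\gamma$, with $\gamma$ dense. Let $N=\ell\sqrt{\log\ell}$ and $Q(S)=\langle S,KS\rangle/N$. For fair signs $S^0$, we have $\mathbb EQ(S^0)^2\le C$.

Obtain $S$ from $S^0$ by forcing each sign of $\gamma$ to $+1$ independently with probability $\varepsilon$. Write $S=S^0+a+R$, where $R$ is centred and supported on $\gamma$, with $\mathbb ER_y^2\le2\varepsilon$. The increment $\Delta=Q(S)-Q(S^0)$ satisfies

$$N\Delta=\varepsilon^2\mathcal E(\gamma)+2\langle Ka,S-a\rangle+2\langle S^0,KR\rangle+\langle R,KR\rangle.$$

Its mean is $\bar\Delta=\varepsilon^2\mathcal E(\gamma)/N\ge c_1A$. Terms that involve different unordered pairs of points are orthogonal, so

$$\operatorname{Var}(N\Delta)\le C|Ka|^2+C\varepsilon\ell\log\ell.$$

We have $\sum_xK(x,y)K(x,z)\le C\log\{C\ell/(1+|y-z|)\}\le C\ell/(1+|y-z|)$. Since also $\varepsilon\ell\ge1$, both terms above are at most $C\varepsilon^2\ell\,\mathcal E(\gamma)$. With $\Delta_0=c_1A/2$, it follows that

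$$\mathbb E(\Delta_0-\Delta)_+\le\mathbb E(\bar\Delta/2-\Delta)_+\le\frac{\operatorname{Var}\Delta}{2\bar\Delta}\le\frac C{\sqrt{\log\ell}}.$$

Hence, for any nondecreasing Lipschitz $\psi:\mathbb R\to[0,1]$,

$$\mathbb E\psi(Q(S))-\mathbb E\psi(Q(S^0))\ge\mathbb E\big[\psi(Q(S^0)+\Delta_0)-\psi(Q(S^0))\big]-\frac{C\operatorname{Lip}\psi}{\sqrt{\log\ell}}.$$

A linear ramp over a large fixed interval centred at zero gives the first bound of the lemma. A ramp over $[0,\Delta_0]$ gives the second. Neither ramp depends on $\gamma$, so both are lower bounds on the total variation distance between fair signs and any mixture over dense sets.

The likelihood ratio of such a mixture is an average of products $\prod_{y\in\gamma}(1+\varepsilon S_y)$, so it is nondecreasing. The total variation distance is therefore attained by a nondecreasing function. The minimax theorem, applied to the compact convex set of nondecreasing functions with values in $[0,1]$, gives one $g$ that works for all $\gamma$. Monotonicity extends the bound to larger means. ∎

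### C.5 The Upper Bound

Let $\mu=C_2(\log r)^{-1/4}$, and let $\eta>0$ be a small absolute constant.

*A test in one cell.* Start with $\varepsilon_0=c\mu^2$. For a large constant $C_3$, let $\ell_i$ be the least power of $2$ with $\log\ell_i\ge C_3/\varepsilon_i^2$. As long as $\varepsilon_i\le C_3^{-1/2}$, the gain in Lemma 5 is at least $\varepsilon_{i+1}:=2\varepsilon_i$.

Partition the signs of level $i$ into $\ell_i\times\ell_i$ squares. Independently for each square, draw a sign of level $i+1$ with conditional mean $g-\mathbb E_0g$. This operation preserves independence, fairness and nonnegativity of the means.

Once $\varepsilon_i>C_3^{-1/2}$, apply Lemma 5 a last time, with $\varepsilon=C_3^{-1/2}$ and a constant power of two $\ell$ for which the gain is at least $1-\eta$. Raise an *alarm* with probability $g$. The whole construction covers a cell of side $L=\prod_i\ell_i$, and $\log L\le C/\mu^4$. We choose $C_2$ so that $L\le r^{1/5}$.

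Partition the grid into such cells. In each cell, let $\bar X$ and $\bar\beta$ be the averages, and draw an independent $\xi\sim N(0,L^{-2})$. The variables $\tilde X_v=X_v-\bar X+\xi$ are independent, with laws $N(\beta_v-\bar\beta,1)$. The sign of level $0$ at $v$ is $+1$ when $|\tilde X_v|$ exceeds the median of $|Z_v|$. Its mean is always nonnegative. It is zero if $\beta_v=\bar\beta$, and at least $\varepsilon_0$ if $|\beta_v-\bar\beta|\ge\mu/2$.

Call the cell *sealed* if $\bar X\ge3\mu/4$ and there is no alarm. These events are independent between cells.

*The procedure.* A *chain* is a sequence of distinct lattice elements with steps of length at most $2$ in the maximum norm. Let $n=\lfloor r/(4L)\rfloor$, so that $n/\log m\to\infty$. Reject $s$ if $B(s,r)\subset\Lambda$ and if more than half of the cells are sealed in every chain of $n$ cells whose first cell has its centre within distance $3L$ of $s$. There are at most $49\cdot24^n$ such chains, and they all lie in $B(s,r)$.

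*Error control.* Let $s$ be exposed, with $B(s,r)\subset\Lambda$. Fix a self-avoiding null path from $s$ to distance $r$, and call its points *marked*. Call an element of level $i+1$ marked if its square contains a dense set of marked elements of level $i$.

If a marked cell has $\bar\beta\ge\mu/2$, induction on the levels shows that it raises an alarm with probability at least $1-\eta$. If $\bar\beta<\mu/2$, then $\mathbb P(\bar X\ge3\mu/4)\le\eta$, because $\mu L$ is large. A marked cell is thus sealed with probability at most $\eta$.

We claim that a marked chain at one level produces a marked chain at the next. Cut it into windows of $\ell/2$ consecutive elements, and drop the remainder. A window meets at most four squares, so one square contains a set $I$ of at least $\ell/8$ of its indices.

For each power of two $u\in[16,\ell/2]$, split the window into runs of length $u$. By Cauchy–Schwarz, at least $2u|I|^2/\ell-|I|\ge u|I|/8$ ordered pairs of distinct indices of $I$ lie in a common run. Summing over $u$ with weights $1/u$ gives

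$$\sum_{i\ne j\in I}\frac1{|i-j|}\ge c\,\ell\log\ell.$$

The steps of the chain are bounded, so these elements form a dense set if $c_1$ is small enough. The squares selected by consecutive windows are at distance at most $2$. Erasing loops proves the claim.

Over all levels, each end of the chain moves by at most $3L$. We obtain a marked chain of at least $n$ cells that starts within distance $3L$ of $s$. Hence $s$ is rejected with probability at most $2^n\eta^{n/2}$, which is less than $\alpha/m$.

*Power.* Let $s$ be $\mu$-deep and satisfy the smoothness condition. In each cell inside $B(s,r)$, the vector $\beta-\bar\beta$ has Euclidean norm at most $2L^2r^{-1/2}\le2r^{-1/10}$. The signs of level $0$ are therefore within total variation distance $\eta$ of fair signs. Also, $\mathbb P(\bar X<3\mu/4)\le\eta$. The cell is thus unsealed with probability at most $3\eta$.

By a union bound, some such point $s$ is missed with probability at most $49m\cdot48^n(3\eta)^{n/2}$. For small $\eta$ and large $m$, this is at most $\alpha$. ∎
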